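\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Active Regression with Linear Measurements:\\ $\ell_p$ Norms and Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
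We study how many linear measurements of a hidden target are needed to compute a near-best approximation to it from a known $d$-dimensional subspace. If only entries of the target can be read, Musco, Musco, Woodruff, and Yasuda showed that the answer for the $\ell_p$ norm is $\tilde\Theta(d^{\max\{1,p/2\}})$.

We show that with general linear measurements the answer is $\tilde\Theta(d^{\max\{1,p/2-1\}})$, which remains nearly linear up to $p=4$. Our algorithm is non-adaptive and obtains a $(1+\eps)$-approximation from one convex program. The lower bound allows adaptivity.

We then classify the Schatten norms: constant factor Schatten-$p$ regression is possible with $\mathrm{poly}(d)$ measurements if and only if $p\ge2$, for any fixed $1\le p<\infty$. For $p>2$ the optimal exponent is the same as for $\ell_p$. For every $p<2$, the range in which vectors are easiest, $d^{\Omega(\log d)}$ measurements are necessary. For the nuclear norm, even a $d^{\Omega(1)}$-approximation requires $\exp(d^{\Omega(1)})$ measurements. Thus Lewis weight sampling has no matrix analogue for $p<2$.

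Finally, deterministic $\ell_p$ regression requires $d^{\Omega(\log d)}$ measurements for $1<p<2$. The same example gives this rate in Bourgain's theorem on the uniform approximation property of $L_p$.
\end{abstract}

\section{Introduction}

In active regression the model is known in advance, and only access to the target is costly. Musco, Musco, Woodruff, and Yasuda \cite{MMWY} posed this problem for a general norm, charging one query for each entry of the target that is read. We allow a query to be any linear functional.

\begin{problem}\label{prob}
Given a norm $\|\cdot\|$ on $\R^n$, a subspace $\V$ of dimension at most $d$, and $\kappa\ge1$, find $\tilde y\in\V$ that satisfies, with probability at least $9/10$,
\[
\|\tilde y-b\|\le\kappa\cdot\OPT,\qquad \OPT:=\min_{y\in\V}\|y-b\|,
\]
using as few measurements $\ip{v}{b}$ of the hidden vector $b\in\R^n$ as possible.\footnote{The guarantee must hold for each fixed $b$. Answers are exact, and $v$ may depend on $\V$ and on earlier answers. Algorithms are assumed to be Borel measurable. We seek bounds that do not depend on $n$.}
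\end{problem}

Linear measurements are available when labels can be pooled, when $b$ arrives as a stream of additive updates, or when sensors record averages of a signal. They are also the natural queries for matrix norms that have no preferred basis. The main examples are the Schatten norms $\|B\|_p=(\sum_i\sigma_i(B)^p)^{1/p}$, for which Problem \ref{prob} asks us to approximate a hidden matrix from a linear family.

Two questions arise from \cite{MMWY}. Is the cost $d^{p/2}$ of $\ell_p$ regression caused by the norm, or by the restriction to entries? And does the polynomial dependence on $d$ survive the passage from vectors to matrices? We answer both.

\subsection{Prior Work}

\noindent\textbf{Entry Queries.} For $\ell_p$ regression with constant $\kappa>1$, the query complexity is $\tilde\Theta(d^{\max\{1,p/2\}})$ \cite{MMWY}.\footnote{Throughout, $p$ is a constant and $\tilde O$ hides powers of $\log(d/\eps)$.} For $p>2$ and $\kappa=1+\eps$, the upper bound $\tilde O(d^{p/2}/\eps^p)$ of that paper was improved to a tight $\tilde O(d^{p/2}/\eps^{p-1})$ by Woodruff and Yasuda \cite{WY}. These algorithms sample by Lewis weights \cite{CP} and build an $\ell_p$ subspace embedding \cite{BLM}; see \cite{PT} for a recent sharp form of the embedding theorem. Such an embedding needs $\tilde\Omega(d^{p/2})$ rows even if it is not a sampling matrix \cite{LWW}.

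\medskip\noind\textbf{Linear Measurements.} In a Euclidean norm, $d$ measurements solve the problem exactly. In any norm they give a $(1+\sqrt d)$-approximation, by the Kadec--Snobar projection theorem. Sketches for $p>2$ that are oblivious to $\V$ have size growing like $n^{1-2/p}$ \cite{WZ}. We know of no earlier bound for $p>2$ that is independent of $n$ and improves on entry queries. The deterministic problem is studied in data assimilation \cite{DPW}. It is related to the uniform approximation property, which asks for a bounded operator of low rank that fixes $\V$. The rank must be exponential in $L_1$ \cite{FJS}, and Bourgain \cite{Bou} showed that no polynomial suffices in $L_p$ for $p\ne2$.

\medskip\noindent\textbf{Matrix Norms.} Estimating the nuclear norm of an $N\times N$ matrix requires a sketch of size $N^{\Omega(1)}$ \cite{LNW}. This does not decide the complexity of regression. For example, the $\ell_4$ norm is also hard to estimate, while $\ell_4$ regression needs only $\mathrm{poly}(d)$ queries. Approximation from a structured family has recently been studied for matrix-vector queries in the Frobenius norm \cite{AAC}.

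\subsection{Our Contributions}

\paragraph{$\ell_p$ Regression.} Linear measurements have the effect of replacing $p$ by $p-2$ in the exponent of $d$.

\begin{theorem}[Main Result for $\ell_p$ Norms]\label{thm:lp}
Let $2<p<\infty$ and $0<\eps\le1/2$. Algorithm \ref{alg} solves Problem \ref{prob} for the $\ell_p$ norm with $\kappa=1+\eps$ using
\[
\tilde O\big(d^{\max\{1,\,p/2-1\}}/\eps^p\big)
\]
non-adaptive measurements. Every algorithm needs $\Omega(d+d^{p/2-1}/\kappa^p)$ measurements in the worst case, and $\Omega(d^{p/2-1}/\eps^{p-3})$ measurements if $\kappa=1+\eps$ with $\eps$ sufficiently small.
\end{theorem}

With the bounds of \cite{MMWY} for $p\le2$, this determines the exponent of $d$ for every $p$. In particular, $\ell_4$ regression needs only $\tilde O(d)$ measurements, although $\ell_4$ subspace embeddings need $\tilde\Omega(d^2)$ rows.

\paragraph{Schatten Norm Regression.} Matrices behave like vectors above $p=2$, and very differently below it.

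\begin{theorem}[Main Result for Schatten Norms]\label{thm:schatten}
Consider Problem \ref{prob} for the Schatten-$p$ norm. There is $c=c(p)>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $2<p<\infty$ and $2\le\Gamma\le d$, then $\tilde O(\Gamma^p d^{\max\{1,\,p/2-1\}})$ non-adaptive measurements suffice for $\kappa=O(\log d/\log\Gamma)$.
\item[(b)] If $1\le p<2$ and $2\le\kappa\le d^c$, then every algorithm needs $\exp(c\log^2d/\log\kappa)$ measurements.
\item[(c)] If $p=1$, $d$ is sufficiently large and $\kappa\le d^c$, then every algorithm needs $\exp(d^c)$ measurements.
\end{itemize}
\end{theorem}

The lower bound of Theorem \ref{thm:lp} applies to diagonal matrices, so part (a) with $\Gamma=2$ is optimal up to logarithmic factors. Taking $\Gamma$ to be a small power of $d$ gives a constant factor approximation with any exponent above the optimal one.

Parts (b) and (c) exclude a matrix version of Lewis weight sampling. Suppose that a random linear map $S$ into an $m$-dimensional normed space satisfies $\E\|SZ\|\le K\|Z\|_p$ for every $Z$, and with probability $0.95$ satisfies $\|SY\|\ge\|Y\|_p$ for all $Y\in\V$. These are the two properties of Lewis weight sampling that give the constant factor stage of \cite{MMWY}. Minimizing $\|S(Y-B)\|$ over $Y\in\V$ then solves Problem \ref{prob} with $\kappa=1+40K$, so our lower bounds apply to $m$.

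\paragraph{Deterministic Algorithms.} The example behind Theorem \ref{thm:schatten}(b) also shows that randomness is essential for vectors, with any decoder.

\begin{theorem}[Deterministic Lower Bound]\label{thm:det}
Let $1<p<2$. There is $c>0$ such that for $2\le\kappa\le d^c$, every deterministic algorithm for Problem \ref{prob} in the $\ell_p$ norm needs $\exp(c\log^2d/\log\kappa)$ measurements.
\end{theorem}

Corollary \ref{cor:uap} gives the same rate in Bourgain's theorem, for every $p\ne2$.

\begin{table}[h]
\centering
\caption{Randomized complexity of Problem \ref{prob} for constant $\kappa$. The starred bound is for $\kappa=O(\log d)$.}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Norm}&\textbf{Prior Work} \cite{MMWY}&\textbf{Our Work}&\textbf{Lower Bound}\\\hline
$\ell_p$, $1\le p\le2$&$\tilde O(d)$&--&$d$\\
$\ell_p$, $2<p\le4$&$\tilde O(d^{p/2})$&$\tilde O(d)$&$d$\\
$\ell_p$, $p>4$&$\tilde O(d^{p/2})$&$\tilde O(d^{p/2-1})$&$\Omega(d^{p/2-1})$ (Thm.\ \ref{thm:lp})\\
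Schatten-$p$, $p>2$&--&$\tilde O(d+d^{p/2-1})^*$&$\Omega(d+d^{p/2-1})$ (Thm.\ \ref{thm:lp})\\
Schatten-$p$, $1<p<2$&--&--&$d^{\Omega(\log d)}$ (Thm.\ \ref{thm:schatten})\\
Nuclear&--&--&$\exp(d^{\Omega(1)})$ (Thm.\ \ref{thm:schatten})\\\hline
\end{tabular}
\end{table}

\subsection{Technical Approach}

\paragraph{Many Labels at Low Precision.} After Lewis's change of density, the part of the $\ell_p$ loss at height $h\cdot\OPT$ is controlled by about $dh^{p-2}$ sampled labels. Heights up to about $\sqrt d$ matter, which explains the bound $d^{p/2}$. However, a label used at height $h$ is needed only to a precision proportional to $h$. About $h^2$ such labels can therefore share one measurement, and the cost at height $h$ drops to $dh^{p-4}$. Subsampling combined with CountSketch comes from Indyk and Woodruff \cite{IW}. We use it to build a convex objective that is accurate over a whole subspace. Very large residuals are handled by the partition by sensitivity of \cite{MMWY}.

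\paragraph{A Change of Density for Matrices.} The natural density for a subspace of matrices does not commute with its elements. We cut the matrices along the spectrum of this density and keep the blocks on one side of the diagonal. On the resulting space, a Gaussian sketch estimates all norming functionals of $\V$ at once.

\paragraph{Hiding a Matrix When $p<2$.} Low rank noise has small Schatten-$p$ norm, but looks like a full Gaussian matrix to an adaptive algorithm. It therefore hides any signal whose covariance is spread over nearly all $N^2$ directions. The difficulty is that this signal must also lie close to a fixed subspace of low dimension, which is impossible when $p=2$.

We find it in the Fourier transform of the set of invertible binary matrices. Its spectrum consists only of matrices of full rank. Yet, in $L_p$ for each $p<2$, it is close to a function whose spectrum consists of matrices of \emph{bounded} rank. We represent this function by a random family of commuting Pauli matrices. The low rank part stays in a fixed small subspace, while the full rank part spreads out.

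\subsection{Conclusions and Future Directions}

Our results give the exponent of $d$ for every $\ell_p$ and Schatten-$p$ norm with $1\le p<\infty$, or show that it is infinite. Several gaps remain. The exponents of $\eps$ in Theorem \ref{thm:lp} do not match. The decoder in Theorem \ref{thm:schatten}(a) is not claimed to be efficient, and for constant $\kappa$ it loses a small power of $d$. We have no matching upper bounds for Theorems \ref{thm:schatten}(b) and \ref{thm:det}. Finally, our lower bounds concern maps defined on all matrices. They do not decide whether a subspace of the nuclear norm embeds abstractly into matrices of polynomial size, a question raised in \cite{NPS}.

\section{Preliminaries}

We assume $d\ge2$. The letters $C,c$ denote positive constants that depend only on $p$, and $a\lesssim b$ means $a\le Cb$.

\begin{fact}[Lewis change of density; see \cite{BLM,CP}]\label{fact:lewis}
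Let $\V\subseteq\R^n$ have dimension $d$ and no identically zero coordinate. Let $\mu$ be its vector of $\ell_p$ Lewis weights divided by $d$. Under the isometry $b\mapsto(\mu_i^{-1/p}b_i)_i$ from $\ell_p^n$ to the probability space $L_p(\mu)$, the subspace $\V$ has an $L_2(\mu)$-orthonormal basis $f_1,\dots,f_d$ with $\sum_jf_j(i)^2=d$ for all $i$.
\end{fact}

Constant factor approximations to the weights can be computed in polynomial time \cite{CP}, and using them affects only constants.

\begin{fact}[Chaining]\label{fact:chain}
Let $|\cdot|$ be a seminorm on $\R^d$, and let $\ell=\E|g|$ for a standard Gaussian vector $g$. Let $(X_x)$ be a centered Gaussian or Rademacher process, indexed by a subset of the Euclidean unit ball, with $X_0=0$ and $\|X_x-X_{x'}\|_{L_2}\le K|x-x'|$. Then $\E\sup_x|X_x|\lesssim K\ell\log d$.
\end{fact}
\begin{proof}
The ball has $|\cdot|$-diameter $O(\ell)$. Its log covering number at radius $t$ is $O(\ell^2/t^2)$ by the dual Sudakov inequality, and $O(d\log(C\ell/t))$ by volume. Apply Dudley's inequality, splitting the integral at $t=\ell/\sqrt d$. See \cite{LT} for these inequalities.
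\end{proof}

\begin{fact}[CountSketch \cite{CCF}]\label{fact:cs}
From $O(k\log(n/\delta))$ non-adaptive linear measurements of a fixed $z\in\R^n$, one can compute $\hat z$ such that $\|\hat z-z\|_\infty\le\|z\|_2/\sqrt k$ with probability at least $1-\delta$.
\end{fact}

\begin{fact}[Noncommutative Khintchine inequality \cite{LP,Pis}]\label{fact:nck}
For $q\ge2$, matrices $C_j$ and independent standard Gaussians $g_j$,
\[
\Big(\E\Big\|\sum_jg_jC_j\Big\|_q^q\Big)^{1/q}\lesssim\sqrt q\,\max\Big\{\Big\|\Big(\sum_jC_jC_j^\top\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\sum_jC_j^\top C_j\Big)^{1/2}\Big\|_q\Big\}.
\]
\end{fact}

\section{Upper Bound for $\ell_p$ Regression}

Discard the coordinates on which $\V$ vanishes and apply Fact \ref{fact:lewis}. In this section norms are taken with respect to $\mu$, and $\mu[f]$ denotes the mean of $f$. Thus $\|u\|_\infty\le\sqrt d\|u\|_2\le\sqrt d\|u\|_p$ for $u\in\V$. We split the loss by height, using
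\begin{equation}\label{eq:hinge}
|t|^p=p(p-1)\int_0^\infty h^{p-2}\phi_h(t)\,dh,\qquad\phi_h(t):=(|t|-h)_+.
\end{equation}
For a sufficiently small $c$, set
\[
\eta=\frac{c\eps}{\log(d/\eps)},\qquad\Lambda=d\log^3(d/\eta),\qquad L=\lceil\log_2\sqrt d\rceil,\qquad n_l=\lceil\Lambda\eta^{-p}2^{l(p-2)}\rceil\quad(0\le l\le L).
\]

\begin{algorithm}
\caption{Relative error $\ell_p$ regression}\label{alg}
\textbf{input:} Subspace $\V\subseteq L_p(\mu)$, measurement access to $b$.\\
\textbf{output:} Approximate solution $\tilde y\in\V$.
\begin{algorithmic}[1]
\State Measure the orthogonal projection $y_0$ of $b$ onto $\V$. Let $r=b-y_0$.
\State From $O(1)$ Gaussian measurements of $r$, find $\rho$ with $\|r\|_2/2\le\rho\le\|r\|_2$ with probability $0.99$. If $\rho=0$, return $y_0$.
\State For $0\le l\le L$, draw a sample $I_l$ of $n_l$ independent points from $\mu$, with empirical measure $\mu_l$.
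\State Read $\hat b^{(0)}=b|_{I_0}$. For $l\ge1$, estimate $r|_{I_l}$ by Fact \ref{fact:cs} with $k=\lceil400Ln_l/4^l\rceil$ and $\delta=1/(100L)$, and add $y_0$ to obtain $\hat b^{(l)}$.
\State Set $\tau_0=0$, $\tau_l=2^l\rho/\eta$ for $1\le l\le L$, and $\tau_{L+1}=\infty$.
\State \Return a minimizer over $y\in\V$ of the convex function
\[
F(y)=p(p-1)\sum_{l=0}^L\int_{\tau_l}^{\tau_{l+1}}h^{p-2}\mu_l\big[\phi_h(\hat b^{(l)}-y)\big]\,dh.
\]
\end{algorithmic}
\end{algorithm}

Since $r$ is a linear function of $b$, all measurements in Algorithm \ref{alg} are non-adaptive. Their number is $\tilde O(d\eps^{-p}\max_{l}2^{l(p-4)})$, which is the bound in Theorem \ref{thm:lp}.

\subsection{Sampling Bounds at a Single Height}

If $\OPT=0$, the algorithm returns $b$. Otherwise, scale so that $\OPT=1$. Let $y^*$ be optimal, let $z=b-y^*$, and let $U=\{u\in\V:\|u\|_p\le3\}$.

\begin{lemma}\label{lem:height}
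Let $q_l(h)=\sup_{u\in U}\mu_l\{|z-u|\ge h\}$. For every $l$ and every $h>0$,
\begin{align}
\E\,q_l(h)&\lesssim h^{-p}+\frac{\Lambda}{h^2n_l},\label{eq:q}\\
\E\sup_{u\in U}\big|(\mu_l-\mu)[\phi_h(z-u)-\phi_h(z)]\big|&\lesssim\sqrt{\frac{\Lambda\,\E q_l(h)}{n_l}}.\label{eq:dev}
\end{align}
\end{lemma}
\begin{proof}
Write $u=\sum_jx_jf_j$, so that $\|x\|_2\le3$ on $U$. Symmetrize and condition on the sample. We apply Fact \ref{fact:chain} with $|x|=\max_{i\in I_l}|u_i|$. Here $\ell\lesssim\sqrt{d\log n_l}$, so a process with increment constant $K$ has expected supremum $O(K\sqrt\Lambda)$.

The function $\phi_h$ is $1$-Lipschitz. Also, $\phi_h(z-u)-\phi_h(z-u')$ is nonzero on at most a $2q_l(h)$ fraction of the sample. Hence $K=\sqrt{2q_l(h)/n_l}$, and \eqref{eq:dev} follows by Jensen's inequality.

For \eqref{eq:q}, let $\psi(t)=\min\{1,(2|t|/h-1)_+\}$ and $S=\sup_{u\in U}\mu_l[\psi^2(z-u)]$, so that $S\ge q_l(h)$. Since $\|z-u\|_p\le4$, we have $\mu[\psi^2(z-u)]\le(8/h)^p$. Since
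\[
|\psi^2(t)-\psi^2(t')|\le\tfrac2h|t-t'|\,(\psi(t)+\psi(t')),
\]
the process for $\psi^2(z-u)-\psi^2(z)$ has $K=\frac4h\sqrt{S/n_l}$. Therefore $\E S\le(8/h)^p+C\sqrt{\Lambda\E S/(h^2n_l)}$. Solving for $\E S$ gives \eqref{eq:q}.
\end{proof}

\subsection{Relative Error Approximation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lp}, upper bound}]
Condition on a correct value of $\rho$, and note that $\rho\le\|r\|_2\le\|z\|_2\le1$. By Markov's inequality, with probability $0.99$ we have $\sum_{i\in I_l}r_i^2\le100Ln_l\|r\|_2^2$ for all $l\ge1$. So with probability $0.98$, every $\hat b^{(l)}$ has entrywise error at most $\eta\tau_l$. Call this event $\mathcal E$.

For $h\in[\tau_l,\tau_{l+1})$, put $\hat z=\hat b^{(l)}-y^*$ and
\[
e_h(u)=\mu_l[\phi_h(\hat z-u)-\phi_h(z)]-\mu[\phi_h(z-u)-\phi_h(z)].
\]
By \eqref{eq:hinge}, there is a random number $\Theta$, not depending on $u$, such that
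\begin{equation}\label{eq:F}
F(y^*+u)-\|z-u\|_p^p-\Theta=p(p-1)\int_0^\infty h^{p-2}e_h(u)\,dh.
\end{equation}
On $\mathcal E$ we have $|\hat z-z|\le\eta h$ on $I_l$. Let $H=12\sqrt d/\eta$.

\paragraph{Heights $h\le H$.} Let $\bar h=\max\{h,1\}$. Then $\bar h\le12\cdot2^l/\eta$. This follows from $h<\tau_{l+1}$ if $l<L$, and from $h\le H$ if $l=L$. Hence $n_l\gtrsim\Lambda\eta^{-2}\bar h^{p-2}$. By \eqref{eq:q} and $q_l\le1$, we get $\E q_l(h/2)\lesssim\bar h^{-p}$, so the right side of \eqref{eq:dev} is $O(\eta\bar h^{1-p})$. On $\mathcal E$, replacing $z$ by $\hat z$ changes $\mu_l[\phi_h(z-u)]$ by at most $\eta h\,q_l(h/2)$. Thus
\[
\E\Big[1_{\mathcal E}\sup_{u\in U}|e_h(u)|\Big]\lesssim\eta\bar h^{1-p}.
\]
These heights contribute $O(\eta\log H)$ to the expected supremum of \eqref{eq:F} in absolute value.

\paragraph{Heights $h>H$.} Now $\|u\|_\infty\le3\sqrt d\le\eta h$ for $u\in U$. So on $\mathcal E$,
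\[
|e_h(u)|\le2\eta h\,(\mu_l+\mu)\{|z|\ge h/2\}.
\]
The expected contribution is $O(\eta)\int_0^\infty h^{p-1}\mu\{|z|\ge h/2\}\,dh=O(\eta)$.

\medskip
By Markov's inequality and the choice of $\eta$, with overall probability at least $9/10$, \eqref{eq:F} is at most $\eps/2$ in absolute value for all $u\in U$. On the boundary of $U$ we have $\|z-u\|_p^p\ge2^p$, and hence $F(y^*+u)>F(y^*)$. By convexity, every minimizer of $F$ lies in $y^*+U$. It follows that $\|\tilde y-b\|_p^p\le1+\eps$.
\end{proof}

\section{Upper Bound for Schatten Norm Regression}

Let $p>2$. The map $Z\mapsto2^{-1/p}\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ is an isometry, so we may assume that the target $B$ and all elements of $\V$ are symmetric.

\subsection{Change of Density}

Choose a basis $A_1,\dots,A_d$ of $\V$ in which the minimum volume ellipsoid containing the unit ball is the Euclidean ball. Write $Y(x)=\sum_jx_jA_j$ and $M=(\sum_jA_j^2)^{1/2}$. John's theorem gives vectors $v_i$ with $\|Y(v_i)\|_p=1$ and weights $c_i\ge0$ with $\sum_ic_iv_iv_i^\top=I$ and $\sum_ic_i=d$. Then $M^2=\sum_ic_iY(v_i)^2$. The triangle inequality for $\|\cdot\|_{p/2}$ and the Cauchy--Schwarz inequality give
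\begin{equation}\label{eq:john}
\|x\|_2\le\|Y(x)\|_p,\qquad\|M\|_p\le\sqrt d,\qquad Y(x)^2\preceq\|x\|_2^2M^2.
\end{equation}

For $k\in\mathbb Z$, let $\lambda_k=\Gamma^{-k}$. Let $P_k$ be the spectral projection of $M$ for $(\lambda_{k+1},\lambda_k]$, let $r_k$ be its rank, and let $Q_k=\sum_{j\ge k}P_j$. We work with families $X=(X_k)$ of matrices satisfying $X_k=P_kX_k$, and define
\[
\|X\|_{(s)}=\Big(\sum_k\lambda_k^p\|X_k\|_s^s\Big)^{1/s},\qquad\ip X{X'}=\sum_k\lambda_k^p\tr(X_k^\top X_k'),\qquad\T Z=(\lambda_k^{-1}P_kZQ_k)_k.
\]
By \eqref{eq:john}, $\sum_k\lambda_k^pr_k\le\nu:=\Gamma^pd^{p/2}$. Hence H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|X\|_{(s)}\le\nu^{1/s-1/p}\|X\|_{(p)}\qquad(0<s\le p).
\end{equation}

\begin{lemma}\label{lem:density}
There is $\kappa_0=O(\log d/\log\Gamma)$ such that:
\begin{itemize}
\item[(i)] $\|\T Z\|_{(p)}\le\|Z\|_p$ for every matrix $Z$;
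\item[(ii)] $\|Y\|_p\le\kappa_0\|\T Y\|_{(p)}$ and $\max_k\|(\T Y)_k\|_\infty\le\|Y\|_p$ for every $Y\in\V$;
\item[(iii)] $\E\|\T Y(g)\|_{(q)}\lesssim\sqrt q\,\nu^{1/q}$ for $q\ge2$ and a standard Gaussian $g\in\R^d$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Restricting $ZZ^\top$ to its diagonal blocks does not increase its Schatten-$p/2$ norm. Therefore $\sum_k\|P_kZ\|_p^p\le\|Z\|_p^p$.

(ii) By \eqref{eq:john}, $Y$ vanishes on $\ker M$ and $\|YQ_k\|_\infty\le\lambda_k\|Y\|_p$. This gives the second claim. For $j\ge0$, let $\Delta_j=\sum_kP_kYP_{k+j}$. The summands have mutually orthogonal row spaces and column spaces, and the $k$th has rank at most $r_k$. Thus
\[
\|\Delta_j\|_p\le\min\{\|\T Y\|_{(p)},\ \Gamma^{-j}\nu^{1/p}\|Y\|_p\}.
\]
Now $Y=\Delta_0+\sum_{j\ge1}(\Delta_j+\Delta_j^\top)$. For $j_0=\lceil\log_\Gamma(8\sqrt d)\rceil$, the terms with $j>j_0$ have total norm at most $\|Y\|_p/2$. So we may take $\kappa_0=2(2j_0+1)$.

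(iii) Fix $k$ and let $C_j=\lambda_k^{-1}P_kA_jQ_k$. Then $\sum_jC_jC_j^\top\preceq\lambda_k^{-2}P_kM^2P_k\preceq P_k$, and likewise $\sum_jC_j^\top C_j\preceq Q_k$. The two sums have the same trace, which is at most $r_k$. Hence both norms on the right of Fact \ref{fact:nck} are at most $r_k^{1/q}$. Sum the $q$th powers with weights $\lambda_k^p$ and apply Jensen's inequality.
\end{proof}

\subsection{Chaining for the Norming Functionals}

Let $J(X)$ be obtained by raising the singular values of each $X_k$ to the power $p-1$. Define the seminorm
\[
|X|_*=\sup\{|\ip{J(\T Y)}X|:Y\in\V,\ \|\T Y\|_{(p)}\le1\}.
\]
By H\"older's inequality $|X|_*\le\|X\|_{(p)}$, and equality holds for $X\in\T\V$.

\begin{lemma}\label{lem:width}
If $G$ is a standard Gaussian for $\ip\cdot\cdot$, then $w:=\E|G|_*=\tilde O(\max\{1,\nu^{2/p-1/2}\})$.
\end{lemma}
\begin{proof}
For symmetric matrices $S,S'$, we have
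\[
\|J(S)-J(S')\|_2\le(p-1)\big(\||S|^{p-2}(S-S')\|_2+\|(S-S')|S'|^{p-2}\|_2\big).
\]
Indeed, compare entries using an eigenbasis of $S$ on the left and one of $S'$ on the right, and apply the scalar bound $|J(a)-J(a')|\le(p-1)(|a|^{p-2}+|a'|^{p-2})|a-a'|$.

Let $q=3+\log\nu$, and define $s$ by $(p-2)/s=1/2-1/q$. Apply this inequality to the symmetric dilation of each block. H\"older's inequality then gives
\[
\|J(X)-J(X')\|_{(2)}\lesssim\big(\|X\|_{(s)}^{p-2}+\|X'\|_{(s)}^{p-2}\big)\|X-X'\|_{(q)}.
\]
Suppose that $X=\T Y$ with $Y\in\V$ and $\|Y\|_p\le1$. If $s\ge p$, then $\|X\|_{(s)}\le1$ by Lemma \ref{lem:density}(i) and (ii). If $s<p$, then $\|X\|_{(s)}^{p-2}\le\nu^{2/p-1/2}$ by \eqref{eq:holder}.

We can therefore apply Fact \ref{fact:chain} to the process $\ip{J(\T Y(x))}G$ on $\{x:\|Y(x)\|_p\le1\}$, with $|x|=\|\T Y(x)\|_{(q)}$ and $K\lesssim\max\{1,\nu^{2/p-1/2}\}$. By Lemma \ref{lem:density}(iii), $\ell\lesssim\sqrt{\log d}$. Enlarging the index set to $\{\|\T Y\|_{(p)}\le1\}$ costs at most a factor $\kappa_0^{p-1}$.
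\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:schatten}(a)}]
With $d$ measurements, find $Y_0\in\V$ minimizing $\|\T(B-Y_0)\|_{(2)}$. The residual $R=\T(B-Y_0)$ is linear in $B$. By \eqref{eq:holder} and Lemma \ref{lem:density}(i), $\|R\|_{(2)}\le\nu^{1/2-1/p}\OPT$. Measure $\ip{G_i}R$ for $m$ independent standard Gaussians $G_i$, and let $\hat R=\frac1m\sum_i\ip{G_i}RG_i$.

If $R\ne0$, write $G_i=\gamma_iR/\|R\|_{(2)}+G_i^\perp$, where $G_i^\perp$ is orthogonal to $R$ and independent of $\gamma_i$. Then
\[
\hat R-R=\Big(\frac1m\sum_i\gamma_i^2-1\Big)R+\frac{\|R\|_{(2)}}m\sum_i\gamma_iG_i^\perp.
\]
Jensen's inequality gives $\E|G_i^\perp|_*\le w$ and $|R|_*\le\sqrt{\pi/2}\,w\|R\|_{(2)}$. So $\E|\hat R-R|_*\le3w\|R\|_{(2)}/\sqrt m$. By Lemma \ref{lem:width}, some
\[
m=\tilde O(\max\{\nu^{1-2/p},\nu^{2/p}\})\le\tilde O(\Gamma^pd^{\max\{1,\,p/2-1\}})
\]
ensures that $|\hat R-R|_*\le\OPT$ with probability $9/10$.

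Return $\tilde Y\in\V$ minimizing $|\hat R-\T(\tilde Y-Y_0)|_*$. The optimal solution $Y^*$ attains a value of at most $2\OPT$. Hence $\|\T(\tilde Y-Y^*)\|_{(p)}=|\T(\tilde Y-Y^*)|_*\le4\OPT$, and $\|\tilde Y-B\|_p\le(1+4\kappa_0)\OPT$.
\end{proof}

\section{Lower Bounds}

Every algorithm needs $d$ measurements. Indeed, a Gaussian $b\in\V$ must be recovered exactly, and after $d-1$ measurements its conditional distribution has no atoms. Our other randomized bounds come from hiding a signal that is close to $\V$ under noise of small norm.

\subsection{Indistinguishability}

\begin{definition}
Two random vectors are \emph{$(m,\alpha)$-close} if, for every deterministic adaptive algorithm with $m$ measurements, their transcripts have total variation distance at most $\alpha$.
\end{definition}

Closeness is preserved by linear maps and by adding an independent random vector to both sides.

\begin{lemma}\label{lem:reduce}
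Suppose that random vectors $\xi,w$ satisfy $\|\xi\|\ge1$ and $\E[\dist(\xi,\V)+\|w\|]\le1/(100\kappa)$. If $w$ and $w+\xi$ are $(m,1/2)$-close, then Problem \ref{prob} needs more than $m$ measurements.
\end{lemma}
\begin{proof}
With probability $0.9$, $\dist(\xi,\V)+\|w\|\le1/(10\kappa)$. In that case a correct output has norm at most $1/5$ on input $w$, and at least $4/5$ on input $w+\xi$. Testing whether $\|\tilde y\|\le1/2$ therefore has advantage at least $0.6$.
\end{proof}

We may assume that the measurement vectors are orthonormal, by the Gram--Schmidt process. Let $V$ be the matrix with these rows, which is a function of the transcript. Let $P_z$ be the law of the answers $a\in\R^m$ on input $z+g$, where $z$ is fixed and $g$ is a standard Gaussian. Under $P_z$, the vector $\zeta=a-Vz$ is a standard Gaussian in $\R^m$. Consequently
\begin{equation}\label{eq:lr}
\frac{dP_{z+x}}{dP_z}=\exp\big(\ip\zeta{Vx}-\tfrac12\|Vx\|_2^2\big).
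\end{equation}
The following consequence is standard in adaptive sensing; see \cite{ACD}.

\begin{lemma}[Gaussian Masking]\label{lem:gauss}
Let $g$ be a centered Gaussian vector independent of $\xi$. If $\E\ip v\xi^2\le\frac{\alpha^2}m\E\ip vg^2$ for all $v$, then $g$ and $g+\xi$ are $(m,\alpha)$-close.
\end{lemma}
\begin{proof}
The vector $\xi$ lies in the support of $g$, so we may assume that $g$ is standard. By \eqref{eq:lr}, $\mathrm{KL}(P_0\|P_x)=\frac12\E_{P_0}\|Vx\|_2^2$. Its average over $x=\xi$ is at most $\alpha^2/2$. Apply Pinsker's and Jensen's inequalities.
\end{proof}

\subsection{Lower Bounds for $p>2$}

We add Gaussian noise to the hard instances for entry queries from \cite{MMWY,WY}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lp}, lower bounds}]
For any $n$, random signs and Khintchine's inequality give a matrix $A$ with rows $a_1,\dots,a_n\in\{\pm d^{-1/2}\}^d$ such that $\E\|Aa_I-e_I\|_p^p\lesssim nd^{-p/2}$ for a uniform index $I$. Let $\V$ be its column span. Let $w\sim\mathcal N(0,I_n/d)$, so that $\E\|w\|_p^p\lesssim nd^{-p/2}$. By Lemma \ref{lem:gauss},
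\begin{equation}\label{eq:spike}
w\text{ and }w+He_I\text{ are }(m,1/2)\text{-close whenever }m\le n/(4dH^2).
\end{equation}
Taking $H=1$ and $n=\lfloor cd^{p/2}/\kappa^p\rfloor$ in Lemma \ref{lem:reduce} proves the first bound.

For the second bound, let $H=1/\eps$. Take $\lceil d^{p/2}\rceil$ rows as above and repeat each one $k=\lfloor cH^{p-1}\rfloor$ times. Draw $I$ and $w$ on all $n=k\lceil d^{p/2}\rceil$ coordinates. For a constant $C_0\ge1$, with probability $0.9$,
\[
\|w\|_p\le C_0k^{1/p},\qquad\|Aa_I\|_p\le C_0k^{1/p},\qquad|w_I|\le C_0.
\]
On input $w$, a correct output has $\|\tilde y\|_p\le3C_0k^{1/p}$. Its entries are repeated $k$ times, so $\|\tilde y\|_\infty\le3C_0$. On input $w+He_I$, any output with this property has cost at least $H-4C_0$. On the other hand, the candidate $7C_0Aa_I$ shows that
\[
\OPT^p\le(H-6C_0)^p+(8C_0^2)^pk\le(H-5C_0)^p
\]
when $c$ and $\eps$ are small. The ratio $(H-4C_0)/(H-5C_0)$ exceeds $1+\eps$. So the algorithm distinguishes the two inputs with advantage $0.6$, and \eqref{eq:spike} gives $m=\Omega(d^{p/2-1}/\eps^{p-3})$.
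\end{proof}

\subsection{Low Rank Noise}

For $N\times N$ matrices we use the normalized norm $\nn Z_p=N^{-1/p}\|Z\|_p$ and the usual Frobenius inner product. Let $G_N$ have independent standard Gaussian entries. We show that for $p<2$, a matrix of very small norm can imitate $G_N/\sqrt N$. Comparing low rank and Gaussian matrices is an idea from non-adaptive sketching bounds \cite{LNW}. We handle adaptivity by Lindeberg's replacement method.

\begin{lemma}[Low Rank Masking]\label{lem:cheap}
Let $1\le p<2$, and let $T$ be a positive integer with $T^5\le N^{1/p-1/2}$. There is a random matrix $W$ with $\E\nn W_p\le2/T$ that is $(T,C/T)$-close to $G_N/\sqrt N$.
\end{lemma}
\begin{proof}
Let $\theta=T^{-3}$. For $1\le i\le T^8$, let $X_i=u_iv_i^\top$, where $u_i,v_i\in\R^N$ are independent standard Gaussians. Define
\[
W=\frac{G_N+\theta\sum_iX_i}{\sqrt{N(1+T^2)}}.
\]
Since $\E\nn{G_N}_p\le\sqrt N$ and $\E\nn{X_i}_p\le N^{1-1/p}$, we have $\E\nn W_p\le1/T+T^4N^{1/2-1/p}\le2/T$.

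Replacing every $X_i$ by an independent copy of $G_N$ gives $W$ the distribution of $G_N/\sqrt N$. It therefore suffices to show that one replacement changes the transcript by $O(\theta^4T^2)=O(T^{-10})$ in total variation.

Ignore the denominator, and condition on the sum $z$ of the other terms $\theta X_j$. Let $X$ be either version of the term being replaced. In both cases $X$ and $-X$ have the same law, $X$ has identity covariance, and $\E\ip vX^6\le C\|v\|_2^6$. By \eqref{eq:lr}, the transcript has density $\E_Xe^s$ with respect to $P_z$, where
\[
s=\theta\ip\zeta{VX}-\tfrac12\theta^2\|VX\|_2^2.
\]
The transcript is fixed in this expectation, and so are $V$ and $\zeta$. Terms of odd degree in $X$ have mean zero. Thus
\[
\E_Xs=-\tfrac12\theta^2T,\qquad\E_Xs^2\ge\theta^2\|\zeta\|_2^2,\qquad\E_Xs^3\ge-C(\theta^4T\|\zeta\|_2^2+\theta^6T^3).
\]
Since $e^s\ge1+s+s^2/2+s^3/6$ for all real $s$, both densities are at least
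\[
\Psi=1+\tfrac12\theta^2(\|\zeta\|_2^2-T)-C(\theta^4T\|\zeta\|_2^2+\theta^6T^3).
\]
Their total variation distance is therefore at most $1-\E_{P_z}\Psi=O(\theta^4T^2)$.
\end{proof}

\subsection{A Function on Binary Matrices}

Give $\Omega=\F_2^{r\times r}$ the uniform probability measure, with characters $\chi_\beta(\omega)=(-1)^{\ip\beta\omega}$ for $\beta\in\Omega$. Let $\V_k$ be the span of the $\chi_\beta$ with $\rank\beta\le k$, so that $\dim\V_k\le2^{2kr}$. Define
\[
\xi=(-1)^r2^{-\binom r2}\sum_{\beta\text{ invertible}}\chi_\beta.
\]
The evaluation \eqref{eq:xi} of this character sum is classical \cite{Del}. What we need is its behavior in $L_p$. Although $\xi$ is orthogonal to $\V_k$ for $k<r$, it is close to $\V_k$ when $p<2$.

\begin{lemma}\label{lem:gadget}
Let $1\le p<2$ and $\kappa\ge2$. There is an integer $k$ with $\sqrt{\log_2\kappa}\le k\lesssim\sqrt{\log\kappa}$ such that, for every $r$, we have $\|\xi\|_p\ge1$ and $\|\xi-y\|_p\le1/(200\kappa)$ for some $y\in\V_k$.
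\end{lemma}
\begin{proof}
Let $t=t(\omega)=\dim\ker\omega$. Let $\binom tj_2\le4\cdot2^{j(t-j)}$ be the number of $j$-dimensional subspaces of $\F_2^t$. For a $j$-dimensional subspace $S\subseteq\F_2^r$,
\begin{equation}\label{eq:char}
\sum_{\beta:\ \text{rows of }\beta\text{ lie in }S}\chi_\beta(\omega)=2^{rj}\,1[S\subseteq\ker\omega].
\end{equation}
The M\"obius function of the subspace lattice from $S$ to $\F_2^r$ is $(-1)^{r-j}2^{\binom{r-j}2}$. Also, $\binom{r-j}2+rj=\binom r2+\binom{j+1}2$. M\"obius inversion therefore gives
\begin{equation}\label{eq:xi}
\xi(\omega)=\sum_{j=0}^{t}(-1)^j2^{\binom{j+1}2}\binom tj_2.
\end{equation}
This is an odd integer, so $\|\xi\|_p\ge1$.

Let $y$ be the sum of the terms with $j\le k$. Since $\binom tj_2=\sum_{\dim S=j}1[S\subseteq\ker\omega]$, equation \eqref{eq:char} shows that $y\in\V_k$. We have $\xi=y$ when $t\le k$. For $j\le t$ we have $\binom{j+1}2+j(t-j)\le\binom{t+1}2$, so $|\xi-y|\le4t\,2^{\binom{t+1}2}$ everywhere. A union bound over kernels gives $\Pr[t(\omega)=t]\le\binom rt_22^{-rt}\le4\cdot2^{-t^2}$. Thus
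\[
\|\xi-y\|_p^p\le\sum_{t>k}4(4t)^p\,2^{-t^2+pt(t+1)/2}\lesssim2^{-ck^2},
\]
where the last step uses $p<2$.
\end{proof}

\subsection{Lower Bounds for Schatten Norms with $p\in[1,2)$}

For a binary vector space $\Omega'$ of size $N$ and $a\in\Omega'$, let $X_a$ be the operator on $\R^{\Omega'}$ that translates by $a$. Let $Z_a$ be multiplication by $(-1)^{\ip a\cdot}$. The $N^2$ \emph{Pauli matrices} $Z_{a'}X_a$ are pairwise orthogonal, and each has squared Frobenius norm $N$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:schatten}(b)}]
Take $k,\xi,y$ from Lemma \ref{lem:gadget}, with $r\ge k$. Let $R=C_1r$ for a large integer constant $C_1$, let $\Omega'=\F_2^{R\times r}$, and let $N=2^{Rr}$. Our subspace is
\[
\V=\operatorname{span}\{Z_{a'}X_a:\rank a\le k,\ \rank a'\le k\},\qquad\dim\V\le2^{2k(R+r)}.
\]

\paragraph{The Signal.} Choose an injective $U\in\F_2^{R\times r}$, a matrix $Q\in\F_2^{R\times R}$ and a point $\omega_0\in\Omega$, uniformly and independently. Let $D$ be the diagonal operator with entries $(-1)^{\ip x{Qx}}$ for $x\in\Omega'$. With $S=Q+Q^\top$, expanding the quadratic form gives
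\[
\pi(\beta):=DX_{U\beta}D=\pm Z_{SU\beta}X_{U\beta}.
\]
The map $\pi$ is a representation of $(\Omega,+)$ by symmetric matrices, and $\tr\pi(\beta)=0$ for $\beta\ne0$. It is therefore a multiple of the regular representation. For $f=\sum_\beta\hat f(\beta)\chi_\beta$, put
\[
\pi[f]=\sum_\beta\hat f(\beta)\chi_\beta(\omega_0)\pi(\beta).
\]
The eigenvalues of $\pi[f]$ are the values $f(\omega)$, each repeated equally often. Hence $\nn{\pi[f]}_p=\|f\|_p$. Left multiplication does not increase rank, so $\pi[y]\in\V$. Thus the signal $\Xi=\pi[\xi]$ has $\nn\Xi_p\ge1$ and lies within $1/(200\kappa)$ of $\V$.

\paragraph{Its Covariance.} Fix an invertible $\beta$. Then $a=U\beta$ is a uniform injective matrix, so it takes each value with probability at most $4/N$. Condition on $a$. The matrix $S$ is a uniform alternating form. In a basis that begins with the columns of $a$, the last $R-r$ rows of $Sa$ are uniform. So the pair $(a,Sa)$ takes each value with probability at most $4\cdot2^{r^2}/N^2$.

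Averaging over $\omega_0$ removes the cross terms between different $\beta$, and $\sum_\beta\hat\xi(\beta)^2\le2^r$. By orthogonality of the Pauli matrices, every matrix $v$ satisfies
\[
\E\ip v\Xi^2=\sum_\beta\hat\xi(\beta)^2\,\E\ip v{\pi(\beta)}^2\le2^r\cdot\frac{4\cdot2^{r^2}}{N^2}\cdot N\|v\|_2^2\le\frac{2^{4r^2}}N\|v\|_2^2.
\]

\paragraph{The Noise.} Let $m=2^{r^2}$ and $g=2^{5r^2}G_N/\sqrt N$. By Lemma \ref{lem:gauss}, $g$ and $g+\Xi$ are $(m,1/4)$-close. Let $T=2^{C_2r^2}$ for a large integer constant $C_2$, and choose $C_1$ so that $T^5\le N^{1/p-1/2}$. Take $W$ from Lemma \ref{lem:cheap}, independent of $\Xi$, and let $w=2^{5r^2}W$. Since $\kappa\le2^{r^2}$, we have $\E\nn w_p\le1/(200\kappa)$.

Passing from $w$ to $g$, then to $g+\Xi$, then to $w+\Xi$ costs at most $1/4+2C/T\le1/2$ in total variation. By Lemma \ref{lem:reduce}, more than $2^{r^2}$ measurements are needed.

Finally, take $r=\lfloor\log_2d/(2k(C_1+1))\rfloor$. Then $\dim\V\le d$, the assumption $\kappa\le d^c$ ensures that $r\ge k$, and $r^2\gtrsim\log^2d/\log\kappa$.
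\end{proof}

Here $\log N=O(\log^2d)$, so bounds of the form $\mathrm{poly}(d,\log N)$ are excluded as well.

\subsection{Lower Bound for the Nuclear Norm}

For $p=1$ we can replace Lemma \ref{lem:gadget} by the known fact that a Rademacher sum is close in $L_1$ to a function with no low degree terms \cite{Ole}. We include the short argument.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:schatten}(c)}]
Let $s$ be large and $k=\lfloor s^{1/4}\rfloor$. On $\{\pm1\}^s$, let $y(x)=\sum_ix_i$, so that $\|y\|_1\gtrsim\sqrt s$. By duality, the $L_1$ distance from $y$ to the span of the monomials of degree above $k$ is the maximum of $\E[\phi y]$ over multilinear $\phi$ of degree at most $k$ with $|\phi|\le1$. This expectation is the derivative of $t\mapsto\phi(t,\dots,t)$ at $0$, which is at most $k$ by Bernstein's inequality for polynomials. After rescaling, we obtain
\[
\xi=\sum_{|A|>k}\hat\xi(A)\prod_{i\in A}x_i,\qquad\|\xi\|_1=1,\qquad|\hat\xi(A)|\le1,
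\]
at distance $O(1/k)$ from a multiple of $y$.

Let $q$ be the least power of two with $q\ge(16s)^{10}$. At least $q^2/2$ of the $q\times q$ Pauli matrices are symmetric and different from $I$, and these are traceless involutions. Let $P_1,\dots,P_s$ be independent uniform choices among them, with independent random signs. On $(\R^q)^{\otimes s}$, define
\[
\Xi=\sum_{|A|>k}\hat\xi(A)\,P_A\otimes I_{A^c},\qquad P_A=\bigotimes_{i\in A}P_i.
\]
Let $\V$ be the span of the operators that act on a single tensor factor, so that $\dim\V\le sq^2=O(s^{21})$. The joint eigenvalues of the $P_i$ are uniform on $\{\pm1\}^s$. Hence $\nn\Xi_1=1$ and $\Xi$ is within $O(1/k)$ of $\V$.

The random signs make the terms of $\Xi$ uncorrelated. Each $P_i$ has covariance at most $2/q$ times the identity, so $P_A$ has covariance at most $(2/q)^{|A|}$ times the identity. With independent Gaussian matrices, let
\[
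g=\sum_{|A|>k}2^{|A|+2}\,\frac{G_{q^{|A|}}}{\sqrt{q^{|A|}}}\otimes I_{A^c}.
\]
By Lemma \ref{lem:gauss}, $g$ and $g+\Xi$ are $(2^k,1/4)$-close.

Obtain $w$ from $g$ by replacing each normalized Gaussian with an independent matrix from Lemma \ref{lem:cheap}, using $T=(16s)^{|A|}$. There are at most $s^j$ sets of size $j$. So $\E\nn w_1=O(8^{-k})$, and $w$ is $(2^k,O(16^{-k}))$-close to $g$. Lemma \ref{lem:reduce} now shows that an approximation factor of $ck$ needs more than $2^k$ measurements. We may take $s=\Theta(d^{1/21})$, which proves the claim.
\end{proof}

\subsection{Lower Bounds for Deterministic Algorithms}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:det}}]
Use Lemma \ref{lem:gadget} with $r=\lfloor\log_2d/(2k)\rfloor$ and $\V=\V_k$. Let $P$ be the orthogonal projection onto the span of the $m$ measurements made on input $0$. The algorithm must return $0$ on this input, and hence on every input in $\ker P$.

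Let $\xi'$ be a uniformly random translate of $\xi$. For every $f$,
\[
\E\ip f{\xi'}^2=\sum_\beta\hat f(\beta)^2\hat\xi(\beta)^2\le2^{-r(r-1)}\|f\|_2^2.
\]
Summing over an orthonormal basis of the range of $P$, we find a translate with $\|P\xi'\|_p\le\|P\xi'\|_2\le\delta$, where $\delta=\sqrt m\,2^{-\binom r2}$. Since $\V_k$ is translation invariant, correctness on $b=\xi'-P\xi'$ gives
\[
1-\delta\le\|b\|_p\le\kappa\Big(\frac1{200\kappa}+\delta\Big).
\]
Thus $m\ge2^{r(r-1)}/(16\kappa^2)$. This implies the claimed bound when $\kappa\le d^c$.
\end{proof}

As in \cite{Bou}, translation invariance also reduces the question for operators to one about multipliers.

\begin{corollary}[Uniform Approximation in $L_p$]\label{cor:uap}
Let $1<p<\infty$ with $p\ne2$. There is $c>0$ with the following property. For $2\le\kappa\le d^c$, there is a subspace of $L_p[0,1]$ of dimension at most $d$ such that every operator of norm at most $\kappa$ that fixes it pointwise has rank at least $\exp(c\log^2d/\log\kappa)$.
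\end{corollary}
\begin{proof}
Let $p'=p/(p-1)$. Apply Lemma \ref{lem:gadget} with exponent $p_0=\min\{p,p'\}$ and $r$ as above, and view $\V_k$ as a space of step functions. After composing with a conditional expectation, we have an operator $T$ on $L_p(\Omega)$ of rank at most $m$ and norm at most $\kappa$ that fixes $\V_k$.

Averaging over translations gives a multiplier $\bar T$ with symbol $\ip{T\chi_\beta}{\chi_\beta}$. It fixes $\V_k$ and is self-adjoint, so its norm on $L_{p_0}$ is at most $\kappa$. An Auerbach basis of the range writes $T$ as a sum of at most $m$ operators $\ip\cdot gf$ with $\|f\|_p\|g\|_{p'}\le\kappa$. One of $p,p'$ exceeds $2$, so each of these has $\|\hat f\hat g\|_{\ell_2}\le\kappa$. Hence $\|\bar T\xi\|_{p_0}\le\|\bar T\xi\|_2\le m\kappa2^{-\binom r2}$. It follows that
\[
0.99\le\|y\|_{p_0}=\|\bar Ty\|_{p_0}\le\frac1{200}+m\kappa2^{-\binom r2},
\]
so $m\ge2^{\binom r2}/(2\kappa)$.
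\end{proof}

\end{document}
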